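# Polar Codes That Share a Weight Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Fazeli and Vardy gave an algorithm that computes the weight distribution of a polar code from its information set. We ask how many information sets can produce the same output. Inequivalent codes with equal weight distributions were known among the decreasing monomial codes between RM(1, m) and RM(2, m), a class with only $n/2$ members at length $n=2^m$. We show that for every binary memoryless symmetric channel, every positive rate below capacity and all large $n$, there are $n^{\Omega(\log\log n)}$ pairwise inequivalent decreasing monomial codes that have one weight distribution and all have vanishing error probability under successive cancellation decoding.

Coincidences also occur among the codes selected by Arıkan's rule. For $2\le r\le m-2$, consider the polar codes of dimension $\dim \mathrm{RM}(r,m)-3$ designed for an erasure channel and for a binary symmetric channel. If the noise is small enough in terms of $m$, they are inequivalent and have the same weight distribution. At length 16 they are the two codes behind Milnor's isospectral tori. With more general design channels we obtain $n^{1/64-o(1)}$ inequivalent polar codes, of rate tending to 1, with one weight distribution. In the opposite direction, we give a closed formula for all generalized Hamming weights of a decreasing monomial code. It shows that these weights do determine the information set.

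## I. Introduction

The weight distribution is a standard means of comparing linear codes, since it determines the union bound on their maximum-likelihood error probability. For polar codes [1], Yao, Fazeli and Vardy [2] compute it by splitting the code into cosets and adding their weight enumerators. They save most of the work by proving that a group of affine permutations maps many of these cosets to one another.

Their algorithm defines a map from information sets to weight distributions, and we study the fibers of this map. How large can a fiber be? Can it contain many good codes, or the polar codes of two different channels? We call two codes *isospectral* if they have the same weight distribution, and *equivalent* if a coordinate permutation maps one to the other.

### A. Related Prior Work

Bardet, Dragoi, Otmani and Tillich [3] placed polar codes in the class of decreasing monomial codes and counted their minimum-weight codewords. Liu, Ma and Yan [5] used further affine permutations to find more equal coset enumerators than [2].

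The closest work is by Rowshan, Drăgoi and Yuan [6]. They computed the weight distributions of the decreasing monomial codes between RM(1, m) and RM(2, m), and of their duals. They also observed that some of these codes are isospectral, and separated examples by computing permutation groups. The combinatorics behind such examples is the rank distribution of alternating matrices on a Ferrers diagram, which Cotardo, Gruica and Ravagnani [7] study through the diagonals of the diagram. Related product formulas appear in the rook theory of Haglund and Remmel [8]. These second-order codes have dimension $O(\log^2 n)$, and there are only $n/2$ of them.

Generalized Hamming weights were studied by Wei [9], who found them for Reed–Muller codes. Our proof of their formula combines the standard footprint argument (see [10]) with the compression method of extremal set theory (see [11]).

### B. Our Contributions

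We first show that the generalized Hamming weights of a decreasing monomial code can be read directly from its monomials (Theorem 1). In particular, different decreasing sets always give inequivalent codes.

Next, we find $N$ positions in an information set at which arbitrary decreasing monomial codes can be attached and then permuted without changing the weight distribution (Theorem 2). This gives isospectral families of superpolynomial size that are reliable at any positive rate below capacity (Theorem 3). These are decreasing monomial codes, and we do not claim that they are selected by Arıkan's rule.

Finally, we turn to codes that are selected by that rule. For sufficiently clean erasure and binary symmetric channels we give explicit isospectral pairs, of any limiting rate (Theorem 4). For suitably constructed channels we give isospectral families of polynomial size and rate tending to 1 (Theorem 5).

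### C. Notations

Throughout, $n=2^m$ and logarithms have base 2. The set of square-free monomials in $x_0,\dots,x_{m-1}$ is $\mathcal M_m$. For $f\in\mathcal M_m$, the set of indices of its variables is $\operatorname{ind}(f)$, and $\check f$ is the product of the remaining variables. The vector of values of a polynomial $q$ on $\mathbb F_2^m$ is $\operatorname{ev}(q)$. For $\mathcal I\subseteq\mathcal M_m$, the code $\mathbb C(\mathcal I)$ is spanned by the vectors $\operatorname{ev}(f)$ with $f\in\mathcal I$. A BMS channel is a binary-input memoryless symmetric channel with finite output alphabet.

## II. Polar Codes and Decreasing Monomial Codes

This section collects the definitions and known facts that we use.

The partial order of [3] can be written as follows: $f\preccurlyeq g$ if
$$|\operatorname{ind}(f)\cap[t,m)|\le|\operatorname{ind}(g)\cap[t,m)|\quad\text{for all }t. \tag{1}$$
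A set $\mathcal I$ is *decreasing* if $g\in\mathcal I$ and $f\preccurlyeq g$ imply $f\in\mathcal I$. In that case $\mathbb C(\mathcal I)$ is a *decreasing monomial code*. Its dual is $\mathbb C(\mathcal I^\perp)$, where $\mathcal I^\perp=\{\check f: f\notin\mathcal I\}$ is again decreasing [3].

The vector $\operatorname{ev}(f)$ is the row of index $\sum_{i\notin\operatorname{ind}(f)}2^i$ in the polar transformation matrix. Its bit channel $W_f$ is obtained from $W$ in $m$ steps, taken in the order $i=m-1,\dots,0$. Step $i$ is the minus transform if $i\in\operatorname{ind}(f)$, and the plus transform otherwise. Thus $\check f$ records the plus steps. Let $Z$ denote the Bhattacharyya parameter. For every BMS channel $W$ the following hold.

* **(F1)** $Z(W^+)=Z(W)^2$ and $Z(W)\le Z(W^-)\le 2Z(W)$. The block error probability of $\mathbb C(\mathcal I)$ under successive cancellation (SC) decoding is at most $\sum_{f\in\mathcal I}Z(W_f)$ [1].
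* **(F2)** If $f\preccurlyeq g$, then $Z(W_f)\le Z(W_g)$ [3], [4].
* **(F3)** For $0<\beta<1/2$, the fraction of $f\in\mathcal M_m$ with $Z(W_f)\le2^{-n^\beta}$ tends to the capacity of $W$ [12].

Induction on the steps, using (F1), gives
$$Z(W)^{2^w}\le Z(W_f)\le\big(2^mZ(W)\big)^{2^w},\qquad w=\deg\check f. \tag{2}$$

**Definition 1.** A *polar code for $W$* is a decreasing monomial code $\mathbb C(\mathcal I)$ such that $Z(W_f)\le Z(W_g)$ for all $f\in\mathcal I$ and $g\notin\mathcal I$.

This is Arıkan's rule, with ties broken consistently with $\preccurlyeq$. By (F2), polar codes for $W$ exist in every dimension.

We also use the usual description of a BMS channel as a mixture of binary symmetric channels (BSCs), whose crossover probability $\delta\le1/2$ is known to the receiver. Then $Z=\mathbb E\,[2\sqrt{\delta(1-\delta)}]$. The channel $W^+$ is equivalent to two independent uses of $W$. We write $W^{-^\ell}$ for the result of $\ell$ minus steps. This channel sends $2^\ell$ random bits, whose parity is the input, through independent copies of $W$.

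## III. The Weight Hierarchy of Decreasing Monomial Codes

We begin with the invariant that will separate all the codes in this paper. The $j$-th generalized Hamming weight $d_j$ of a code is the smallest support size of a $j$-dimensional subcode. Define
$$\rho(f)=\sum_{i\in\operatorname{ind}(f)}2^{m-1-i},\qquad \mathcal L_s=\{f:\rho(f)<s\}.$$
The map $\rho$ is a bijection from $\mathcal M_m$ to $\{0,\dots,n-1\}$.

**Theorem 1.** *If $\mathcal I$ is decreasing and $|\mathcal I|=k$, the generalized Hamming weights of $\mathbb C(\mathcal I)$ satisfy*
$$\{d_1,\dots,d_k\}=\{n-\rho(f): f\in\mathcal I\}.$$
*Consequently, distinct decreasing subsets of $\mathcal M_m$ generate inequivalent codes.*

**Example 1.** Let $m=4$, and let $\mathcal J$ consist of $1,x_0,x_1,x_2,x_3,x_0x_1,x_0x_2$. Adding $x_0x_3$ gives a code with weight hierarchy $(4,6,7,8,12,14,15,16)$. Adding $x_1x_2$ instead gives $(4,6,8,10,12,14,15,16)$.

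The proof rests on an extremal property of $\mathcal L_s$.

**Lemma 1.** *Let $\mathcal I$ be decreasing, and let $\Delta\subseteq\mathcal M_m$ be closed under taking divisors, with $|\Delta|=s$. Then $|\mathcal I\cap\Delta|\ge|\mathcal I\cap\mathcal L_s|$.*

*Proof.* We use induction on $m$. For $m\le1$ we have $\Delta=\mathcal L_s$, so let $m\ge2$. Among the divisor-closed sets of size $s$ that minimize $|\mathcal I\cap\Delta|$, choose $\Delta$ to minimize $\sum_{f\in\Delta}\rho(f)$.

Fix $j$, and write $\Delta=\Delta_0\cup x_j\Delta_1$ and $\mathcal I=\mathcal I_0\cup x_j\mathcal I_1$, where the four parts do not involve $x_j$. By (1), $\mathcal I_0$ and $\mathcal I_1$ are decreasing in the other variables. The sets $\Delta_0\supseteq\Delta_1$ are divisor-closed.

Replace $\Delta_0$ and $\Delta_1$ by the initial segments of the same sizes in the order given by $\rho$. The new set is divisor-closed. By induction, its intersection with $\mathcal I$ is no larger. Its sum of $\rho$ is smaller unless nothing has changed. Hence $\Delta_0$ and $\Delta_1$ were already initial segments, and this holds for every $j$.

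Call $(f,g)$ an *inversion* if $f\notin\Delta$, $g\in\Delta$ and $\rho(f)<\rho(g)$. By the previous paragraph, the two members of an inversion differ in every variable, so $g=\check f$.

If $\Delta\ne\mathcal L_s$, there is an inversion with $\rho(g)=\rho(f)+1$. Since $\rho(f)+\rho(\check f)=n-1$, it has $f=x_1\cdots x_{m-1}$ and $g=x_0$. Neither monomial can belong to another inversion. So every monomial before $f$ is in $\Delta$, and no monomial after $g$ is. Thus $\Delta=(\mathcal L_s\setminus\{f\})\cup\{g\}$. Since $g\preccurlyeq f$, membership of $f$ in $\mathcal I$ implies that of $g$, and the inequality follows. ∎

*Proof of Theorem 1.* For $P\subseteq\mathbb F_2^m$, let $\operatorname{rk}(P)$ be the dimension of the restriction of $\mathbb C(\mathcal I)$ to $P$. We claim that
$$\min_{|P|=s}\operatorname{rk}(P)=|\mathcal I\cap\mathcal L_s|. \tag{3}$$

Given $P$, let $\Delta$ be the set of monomials whose restriction to $P$ is not a combination of the restrictions of monomials with smaller $\rho$. These restrictions form a basis of $\mathbb F_2^P$, so $|\Delta|=s$.

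Suppose that $f\notin\Delta$ and $i\notin\operatorname{ind}(f)$. Multiply the dependence for $f$ by $x_i$ and reduce using $x_i^2=x_i$. Each monomial $g$ with $\rho(g)<\rho(f)$ becomes one whose $\rho$ is at most $\rho(g)+2^{m-1-i}<\rho(x_if)$. So $x_if\notin\Delta$, which shows that $\Delta$ is divisor-closed. Lemma 1 now gives $\operatorname{rk}(P)\ge|\mathcal I\cap\Delta|\ge|\mathcal I\cap\mathcal L_s|$.

For equality, let $P$ consist of the indicator vectors of $\operatorname{ind}(g)$ for $g\in\mathcal L_s$. A monomial that does not vanish on $P$ divides some $g\in\mathcal L_s$, and so lies in $\mathcal L_s$. This proves (3).

The subcode vanishing on $P$ has dimension $k-\operatorname{rk}(P)$. By (3), $n-d_j$ is therefore the largest $s$ with $|\mathcal I\cap\mathcal L_s|\le k-j$. This is the $j$-th largest value of $\rho$ on $\mathcal I$. The last assertion follows because $\rho$ is injective and equivalent codes have the same $d_j$. ∎

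## IV. Large Families with One Weight Distribution

We now construct the superpolynomial families. The starting point is a set of cosets whose weight enumerators have a symmetry that no coordinate permutation explains.

### A. Second-Order Codes

A *board* is a set $\mathcal G$ of quadratic monomials for which $\mathcal Q(\mathcal G)=\{1,x_0,\dots,x_{m-1}\}\cup\mathcal G$ is decreasing. Its *diagonal numbers* are
$$D_t(\mathcal G)=|\{x_ix_j\in\mathcal G: i+j=t\}|.$$
The next lemma is known in substance [6]–[8]. We include a short proof for completeness.

**Lemma 2.** *If two boards in $m$ variables have the same diagonal numbers, then their codes $\mathbb C(\mathcal Q(\mathcal G))$ are isospectral.*

*Proof.* The weight distribution of $\operatorname{ev}(q)+\mathrm{RM}(1,m)$ depends only on the rank of the alternating matrix of the quadratic form $q$ [13, Ch. 15]. It suffices to show that the diagonal numbers determine the number $R_e$ of forms in the span of $\mathcal G$ that have rank $2e$.

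Row $i$ of the board is $\{x_ix_j: i<j\le i+\lambda_i\}$ for some $\lambda_i\ge0$. Suppose that the rows $i\ge p$ are empty, and put $\psi_{p,e}(\xi)=\prod_{j=e}^{p-1}(1-4^{-j}\xi)$. We claim that
$$\sum_{e=0}^pR_e\,\psi_{p,e}(\xi)=\prod_{i=0}^{p-1}\big(2^{\lambda_i}-4^{-i}\xi\big). \tag{4}$$

This is clear for $p=0$. For $p\ge1$, deleting row 0 leaves a board that involves only $x_1,\dots,x_{\lambda_0}$. Restoring the row borders an alternating matrix of size $\lambda_0$, and of some rank $2e$, by an arbitrary vector. The rank stays $2e$ for the $4^e$ vectors in the column space, and becomes $2e+2$ for the others. Now (4) follows by induction from
$$4^e\psi_{p,e}(\xi)+(2^{\lambda_0}-4^e)\psi_{p,e+1}(\xi)=(2^{\lambda_0}-\xi)\,\psi_{p-1,e}(\xi/4).$$

Take $p=m$. The polynomials $\psi_{m,e}$ have distinct degrees, so (4) shows that the multiset $\{\lambda_i+2i\}$ determines every $R_e$. Row $i$ meets the diagonals $2i+1,\dots,2i+\lambda_i$. Hence
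$$D_t=|\{i<m:2i<t\}|-|\{i<m:\lambda_i+2i<t\}|,$$
and the diagonal numbers determine the multiset. ∎

### B. A Symmetric Family of Cosets

Take $2N$ variables $y_0,\dots,y_{2N-1}$, and define
$$\mathcal J=\mathcal Q\big(\{y_iy_j: i<j,\ i+j<2N-1\}\big),\qquad h_i=y_iy_{2N-1-i}\quad(0\le i<N).$$
Adding any subset of the $h_i$ to $\mathcal J$ gives a decreasing set.

**Lemma 3.** *For $\mathbf a\in\mathbb F_2^N$, the weight enumerator $\Phi_{\mathbf a}$ of the coset $\operatorname{ev}(\sum_ia_ih_i)+\mathbb C(\mathcal J)$ depends only on the Hamming weight of $\mathbf a$.*

*Proof.* The code generated by $\mathcal J\cup\{h_i:a_i=1\}$ has weight enumerator $\sum_{\mathbf b}\Phi_{\mathbf b}$, where $\mathbf b$ ranges over the vectors whose support is contained in that of $\mathbf a$. By Lemma 2, this sum depends only on the weight of $\mathbf a$. By induction on that weight, so does the sum of the terms with $\mathbf b\ne\mathbf a$. Subtracting gives the result. ∎

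Unlike the equalities in [2] and [5], these do not all come from permutations. A permutation taking $\operatorname{ev}(h_i)+\mathbb C(\mathcal J)$ to $\operatorname{ev}(h_j)+\mathbb C(\mathcal J)$ would also match their linear spans. For $i\ne j$, Theorem 1 rules this out.

### C. The Main Theorems

Divide the $m=\mu+2N+\nu$ variables into three consecutive groups. The lowest $\mu$ are called $x$, the next $2N$ are called $y$, and the highest $\nu$ are called $z$. Write $\mathcal M(x)$ and $\mathcal M(x,y)$ for the sets of all monomials in the indicated groups.

Let $\mathcal K$ be a decreasing set in $z$, and let $g\notin\mathcal K$ be a monomial in $z$ such that $\mathcal K\cup\{g\}$ is decreasing. We allow $\nu=0$, with $\mathcal K=\emptyset$ and $g=1$. For decreasing sets $\mathcal I_0,\dots,\mathcal I_{N-1}\subseteq\mathcal M(x)$, possibly empty, define the generalized concatenation
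$$\mathcal I=\mathcal K\cdot\mathcal M(x,y)\ \cup\ g\,\mathcal J\cdot\mathcal M(x)\ \cup\ \bigcup_{i=0}^{N-1}g\,h_i\,\mathcal I_i. \tag{5}$$

**Theorem 2.** *The set (5) is decreasing. The weight distribution of $\mathbb C(\mathcal I)$ is unchanged by every permutation of $\mathcal I_0,\dots,\mathcal I_{N-1}$. If these $N$ sets are distinct, the resulting $N!$ codes are pairwise inequivalent.*

**Example 2.** Take $N=2$ and $\nu=0$, and divide the rows of the polar transformation matrix into 16 consecutive blocks, numbered from 0. In (5), blocks $7$ and $10,\dots,15$ carry information, while blocks $0,\dots,5$ and $8$ are frozen. Blocks 6 and 9 hold the information sets of two arbitrary decreasing monomial codes of length $n/16$. Exchanging the contents of these two blocks preserves the weight distribution.

**Theorem 3.** *Let $W$ be a BMS channel, and let $R>0$ be smaller than its capacity. Let $0<\beta<1/2$ and $0<c<1/2-\beta$. For all sufficiently large $n=2^m$, there are at least $n^{c\log\log n}$ pairwise inequivalent decreasing monomial codes of length $n$ such that:*

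1. *they all have the same weight distribution;*
2. *their common rate is at least $R$, and tends to $R$;*
3. *each has SC block error probability at most $2^{-n^\beta}$ on $W$.*

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $u\in\mathcal I$ and $u'\preccurlyeq u$. Factor each monomial into its $x$, $y$ and $z$ parts. By (1) we have $u'_z\preccurlyeq u_z$. If the $z$ parts are equal, then $u'_y\preccurlyeq u_y$. If the $y$ parts are also equal, then $u'_x\preccurlyeq u_x$.

If $u'_z\in\mathcal K$, then $u'\in\mathcal I$. Otherwise $u'_z=u_z=g$, because both $\mathcal K$ and $\mathcal K\cup\{g\}$ are decreasing. In that case, if $u'_y\in\mathcal J$, then $u'\in\mathcal I$. Otherwise the same reasoning gives $u'_y=u_y=h_i$ for some $i$. Then $u'_x\preccurlyeq u_x\in\mathcal I_i$, and again $u'\in\mathcal I$. So $\mathcal I$ is decreasing.

Let $\Psi_0$ and $\Psi_1$ be the weight enumerators of $\mathbb C(\mathcal K)$ and $\operatorname{ev}(g)+\mathbb C(\mathcal K)$. Fix a polynomial $q(y)$ whose evaluation has weight $w$. In the variables $(y,z)$, consider the coset
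$$\operatorname{ev}(gq)+\mathbb C(\mathcal K\cdot\mathcal M(y)).$$
Its restrictions to the $4^N$ values of $y$ can be chosen independently. Each ranges over $\mathbb C(\mathcal K)$ or over $\operatorname{ev}(g)+\mathbb C(\mathcal K)$, according to the value of $q$. The weight enumerator of the coset is therefore $\Psi_0^{4^N-w}\Psi_1^w$.

Sum this over $q\in\sum_ia_ih_i+\operatorname{span}\mathcal J$. By Lemma 3, the weight enumerator of
$$\operatorname{ev}\Big(g\sum_ia_ih_i\Big)+\mathbb C\big(\mathcal K\cdot\mathcal M(y)\cup g\mathcal J\big) \tag{6}$$
is a polynomial $\Theta_{\mathrm{wt}(\mathbf a)}$ that depends only on the weight of $\mathbf a$.

Finally, partition $\mathbb C(\mathcal I)$ according to the coefficients $c_i(x)\in\operatorname{span}\mathcal I_i$ of the monomials $gh_i$. Once these are fixed, the restrictions of a codeword to the different values of $x$ can be chosen independently. The restriction at $x$ ranges over the coset (6) with $a_i=c_i(x)$. Hence the weight enumerator of $\mathbb C(\mathcal I)$ is
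$$\sum_{c_0\in\operatorname{span}\mathcal I_0}\cdots\sum_{c_{N-1}\in\operatorname{span}\mathcal I_{N-1}}\ \prod_{x\in\mathbb F_2^\mu}\Theta_{|\{i\,:\,c_i(x)=1\}|}.$$
This expression is symmetric in $\mathcal I_0,\dots,\mathcal I_{N-1}$.

Different arrangements of distinct sets give different sets (5), so Theorem 1 proves the last assertion. ∎

*Proof of Theorem 3.* Choose $\alpha$ with $2\beta<\alpha<1-2c$, and then $\beta'<1/2$ with $\alpha\beta'>\beta$. Put
$$\nu=\lceil\alpha m\rceil,\qquad N=\Big\lfloor\frac{m-\nu-\lceil\log m\rceil}{2}\Big\rfloor,\qquad\mu=m-\nu-2N.$$
Then $2^\mu\ge m\ge N$. Deleting maximal elements of $\mathcal M(x)$ one at a time therefore produces $N$ distinct decreasing sets $\mathcal I_i$.

Consider the monomials $\kappa$ in $z$ whose bit channels at length $2^\nu$ satisfy $Z(W_\kappa)\le2^{-2^{\beta'\nu}}$. They form a decreasing set by (F2). By (F3), this set has at least $\lceil R2^\nu\rceil+1$ members when $m$ is large. Delete maximal elements until exactly that many remain. Let $g$ be a maximal remaining element, and let $\mathcal K$ consist of the others.

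Theorem 2 gives $N!$ inequivalent isospectral codes, and
$$\log N!=\Big(\frac{1-\alpha}{2}-o(1)\Big)m\log m\ge c\,m\log m$$
for large $m$. Their rate lies between $|\mathcal K|/2^\nu$ and $(|\mathcal K|+1)/2^\nu$.

Each information bit channel arises from some $W_\kappa$, with $\kappa\in\mathcal K\cup\{g\}$, by $m-\nu$ further steps. Each step at most doubles $Z$. By (F1), the SC block error probability is at most $n^2\,2^{-n^{\alpha\beta'}}$, which is at most $2^{-n^\beta}$ for large $n$. ∎

## V. Polar Codes for the Erasure and Binary Symmetric Channels

In the rest of the paper we require every code to be a polar code in the sense of Definition 1. Isospectral pairs already arise from the binary erasure channel (BEC) and the BSC.

**Theorem 4.** *Let $2\le r\le m-2$ and $k=\sum_{i=0}^r\binom mi-3$. There is $\varepsilon_0(m)>0$ such that the following holds for all $0<\varepsilon,p<\varepsilon_0(m)$. The channels $\mathrm{BEC}(\varepsilon)$ and $\mathrm{BSC}(p)$ each have a unique $(n,k)$ polar code, and these two codes are isospectral but inequivalent.*

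At length 128 this applies to the dimensions 26, 61, 96 and 117. Taking $r=m/2+O(\sqrt m)$ gives any limiting rate in $(0,1)$.

**Example 3.** For $m=4$ and $r=2$, the two codes are those of Example 1.

| Design channel | Information rows | Code | $d_3$ | Mixing factor [2] |
|---|---|---|---|---|
| BSC | 6, 7, 10, 11, 12, 13, 14, 15 | $e_8\oplus e_8$ | 7 | 2 |
| BEC | 7, 9, 10, 11, 12, 13, 14, 15 | $d_{16}^+$ | 8 | 1 |

Both have weight enumerator $1+28X^4+198X^8+28X^{12}+X^{16}$. They are the two doubly even self-dual codes of length 16. Construction A turns them into the lattices $E_8\oplus E_8$ and $D_{16}^+$ [14], from which Milnor [15] obtained his isospectral tori.

*Proof of Theorem 4.* Put $w=m-r$, $h=x_0\cdots x_{w-3}$, and $y_i=x_{w-2+i}$ for $0\le i\le3$. Here $h=1$ if $w=2$.

When $0<Z(W)<4^{-m}$, inequality (2) shows that a bit channel with more plus steps has strictly smaller $Z$. The dual of an $(n,k)$ polar code is then generated by $\mathrm{RM}(w-1,m)$ and three monomials of degree $w$. Since the dual is decreasing, these three form one of the sets
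$$\mathcal S=\{hy_0y_1,\ hy_0y_2,\ hy_0y_3\},\qquad\mathcal T=\{hy_0y_1,\ hy_0y_2,\ hy_1y_2\}.$$

**Claim 1.** *The two choices give isospectral codes.*

A nonzero element of the span of $\mathcal S$ has the form $hy_0\ell$, where $\ell$ is a nonzero linear form in $y_1,y_2,y_3$. A nonzero alternating matrix of size 3 has rank 2. So, modulo polynomials of degree less than $w$, a nonzero element of the span of $\mathcal T$ has the form $h\ell\ell'$, with $\ell,\ell'$ independent linear forms in $y_0,y_1,y_2$.

In both cases we have a product of $w$ independent linear forms. A linear change of variables takes this product to $x_0\cdots x_{w-1}$ and preserves $\mathrm{RM}(w-1,m)$. Each dual code thus consists of $\mathrm{RM}(w-1,m)$ and seven cosets equivalent to $\operatorname{ev}(x_0\cdots x_{w-1})+\mathrm{RM}(w-1,m)$. The MacWilliams identity proves the claim.

**Claim 2.** *For small noise, the BEC selects $\mathcal T$ and the BSC selects $\mathcal S$.*

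Let $V=W^{-^{r-2}}$. The bit channels with $\check f=hy_0y_3$ and $\check f=hy_1y_2$ are obtained from $V^{+--+}$ and $V^{-++-}$, respectively, by $w-2$ plus steps. These steps preserve strict inequalities in $Z$. Exactly one of the two bit channels is frozen, and it must be the one with larger $Z$.

For the BEC, $V$ is a $\mathrm{BEC}(\epsilon)$ with $\epsilon\to0$, and
$$Z(V^{+--+})\sim16\epsilon^4,\qquad Z(V^{-++-})\sim32\epsilon^4.$$
So $\mathcal T$ is selected.

For the BSC, $V$ is a $\mathrm{BSC}(q)$ with $q\to0$. The channel $V^+$ erases with probability $\sim2q$, and otherwise has crossover probability $\sim q^2$. Therefore $V^{+--}$ erases with probability $\sim8q$, and otherwise has crossover probability $\sim4q^2$. It follows that
$$Z(V^{+--+})\sim(8q+4q)^2=144q^2.$$

The channel $V^{-++}$ consists of four uses of a $\mathrm{BSC}(t)$, where $t\sim2q$. The received bits split 4–0, 3–1 or 2–2 with probabilities $\sim1$, $\sim4t$ and $\sim6t^2$. The corresponding crossover probabilities are $\sim t^4$, $\sim t^2$ and $1/2$.

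The final minus step combines two copies of this channel. The contributions to $Z$ are as follows:

* at least one 2–2 split contributes $\sim12t^2$;
* one 3–1 split and one 4–0 split contribute $\sim8t\cdot2t$;
* two 4–0 splits contribute $\sim2\sqrt2\,t^2$;
* two 3–1 splits contribute $O(t^3)$.

Hence $Z(V^{-++-})\sim(112+8\sqrt2)q^2$. Since $112+8\sqrt2<144$, the set $\mathcal S$ is selected.

The claims give uniqueness and equality of the weight distributions. Theorem 1 gives inequivalence. ∎

## VI. Many Polar Codes with One Weight Distribution

By varying the design channel, we can place polynomially many polar codes in one fiber.

**Theorem 5.** *For $m\ge18$ there are at least $2^{(m-17)/64}/m^{62}=n^{1/64-o(1)}$ pairwise inequivalent isospectral codes of length $n$, each of which is the unique polar code of its dimension for some BMS channel. These codes have redundancy at most $1+m+\binom m2$.*

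We construct many channels whose frozen sets give different boards, all agreeing outside a fixed number of diagonals. Lemma 2 then forces many coincidences. We first need a two-sided estimate for $Z$.

**Lemma 4.** *If $V$ is a BMS channel and $2^\ell Z(V)\le1/2$, then*
$$\tfrac14\,2^\ell Z(V)^2\le Z(V^{+-^\ell})\le2^\ell Z(V)^2.$$

*Proof.* The upper bound follows from (F1). For the lower bound, view $V^+$ as two uses of $V$, with independent crossover probabilities $\delta$ and $\delta'$.

The event that the two received bits differ is known to the receiver and is independent of the input. Its probability $\pi$ is at most $2\mathbb E[\delta]\le Z(V)$. If $U$ is the channel conditioned on this event, then
$$\pi Z(U)=\mathbb E\Big[2\sqrt{\delta(1-\delta)\delta'(1-\delta')}\Big]=\tfrac12Z(V)^2.$$

The channel $V^{+-^\ell}$ combines $L=2^\ell$ copies of $V^+$. Condition on the event occurring in one specified copy and in no other. Revealing the inputs of the other copies cannot increase $Z$, and it leaves a channel equivalent to $U$. Summing over the $L$ choices of the copy gives
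$$Z(V^{+-^\ell})\ge L\pi(1-\pi)^{L-1}Z(U)\ge\tfrac14LZ(V)^2. \qquad ∎$$

*Proof of Theorem 5.* Let $\Sigma$ be the set of nonnegative multiples $s$ of 32 with $2s+17<m$. Then $|\Sigma|\ge(m-17)/64$. Given $S\subseteq\Sigma$, put $\omega_j=2^8$ for $j\in S$, and $\omega_j=1$ for all other $0\le j<m$.

Let $T$ take the value $\omega_j^2\,2^{3j/2}$ with probability $2^{-j-1}$ for each $0\le j<m$, and the value 0 with the remaining probability. Let $W$ be the mixture of BSCs defined by $1-2\delta=e^{-\eta T/2}$. Throughout, $\eta>0$ is sufficiently small in terms of $m$. Write
$$V_s=W^{-^s},\qquad\sigma_s=\sum_{j=0}^{m-1}\omega_j2^{-|j-s|/4}.$$

**Claim 1.** *For $0\le s<m$,*
$$\frac{\omega_s}{4}\le\frac{Z(V_s)}{\sqrt\eta\,2^{3s/4}}\le\sigma_s.$$

A minus step multiplies the values of $1-2\delta$. Hence $Z(V_s)=\mathbb E\sqrt{1-e^{-\eta T_s}}$, where $T_s$ is a sum of $2^s$ independent copies of $T$. Since $\eta T_s\le1$, we have
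$$\sqrt{\eta/2}\;\mathbb E\sqrt{T_s}\le Z(V_s)\le\sqrt\eta\;\mathbb E\sqrt{T_s}.$$

Let $N_j$ count the copies that take the $j$-th value. Then $\Pr(N_s\ge1)\ge1-e^{-1/2}>\sqrt2/4$, which gives the lower bound.

For the upper bound, use $\sqrt{T_s}\le\sum_j\omega_j2^{3j/4}\sqrt{N_j}$. As $N_j$ is a nonnegative integer with mean at most $2^{s-j}$, we have $\mathbb E\sqrt{N_j}\le\min\{2^{s-j},2^{(s-j)/2}\}$. Summing over $j$ proves the claim.

Now set $\theta=\eta^2\,2^{2m-4}$ and $\mathcal I_S=\{f:Z(W_f)\le\theta\}$. By (F2), this set generates the unique polar code of its dimension for $W$.

Claim 1 shows that $Z(W)$ has order $\sqrt\eta$. By (2), every bit channel with at most one plus step is frozen, and none with at least three is frozen. Thus $\mathcal I_S^\perp=\mathcal Q(\mathcal G_S)$ for a board $\mathcal G_S$. This gives the stated bound on the redundancy.

**Claim 2.** *Let $\check f=x_bx_a$ with $b<a$. Put $s=m-1-a$ and $e=a+b-(m-1)$. Then*
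$$2^{-14-e}\,\omega_s^4\le Z(W_f)/\theta\le2^{-e}\,\sigma_s^4. \tag{7}$$

With $\ell=a-b-1$, the channel $W_f$ is obtained from $V_s$ by one plus step, $\ell$ minus steps, one plus step and $b$ minus steps. Two applications of Lemma 4 give
$$2^{-6}\le\frac{Z(W_f)}{2^{b+2\ell}Z(V_s)^4}\le1.$$
Since $b+2\ell+3s=2m-4-e$, Claim 1 yields (7).

**Claim 3.** *The boards $\mathcal G_S$ have at most $m^{62}$ different sequences of diagonal numbers.*

We have $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$, so $\sigma_s<2^{12}$. By (7), every $x_bx_a$ with $e\le-15$ belongs to $\mathcal G_S$, and none with $e\ge48$ does. Only 62 diagonal numbers can therefore depend on $S$. Each takes at most $m$ values.

**Claim 4.** *Different sets $S$ give different boards.*

For $s\in\Sigma$, take $a=m-1-s$ and $b=s+16$. Then $b<a$ and $e=16$. If $s\in S$, the lower bound in (7) equals 4, so $x_bx_a\in\mathcal G_S$. If $s\notin S$, then
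$$\sigma_s<12+2\cdot2^8\sum_{i\ge1}2^{-8i}<16.$$
The upper bound in (7) is then less than 1, so $x_bx_a\notin\mathcal G_S$. Hence $\mathcal G_S$ determines $S$.

By Claims 3 and 4, at least $2^{|\Sigma|}/m^{62}$ distinct boards have the same diagonal numbers. The corresponding polar codes are isospectral by Lemma 2 and the MacWilliams identity. They are pairwise inequivalent by Theorem 1. ∎

## VII. Conclusion

The weight hierarchy of a decreasing monomial code determines its information set. One weight distribution, however, can be shared by $n^{\Omega(\log\log n)}$ decreasing monomial codes that are reliable at a given rate below capacity. It can also be shared by $n^{1/64-o(1)}$ high-rate polar codes selected by Arıkan's rule, and, in the dimensions of Theorem 4, by the polar codes of a clean BEC and a clean BSC.

We have not proved an upper bound on the size of an isospectral family. In particular, we do not know whether $n^{O(\log\log n)}$ is the correct order for decreasing monomial codes. It also remains open whether Arıkan's rule produces unbounded isospectral families at rates bounded away from 0 and 1.
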